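# Compression Stabilizes Decentralized Learning with Peaceman–Rachford Splitting Exactly on Graphs without Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

The Edge-Consensus Learning (ECL) and its compressed version, the C-ECL, are usually run with relaxation parameter $\theta=1$, that is, as the Peaceman–Rachford splitting. For general convex losses, the ECL with $\theta=1$ can oscillate forever on every graph, and the known guarantees for $\theta\ge1$ require strictly convex losses. In this work, we show that compression itself removes the oscillation. With random sparsification at any rate, the C-ECL with $\theta=1$ converges for all closed convex losses if and only if the graph has no leaf. In that case, the mean squared residual over $R$ rounds is $O(1/R)$, and some $\theta>1$ are admissible too. For smooth convex losses, the same holds on every connected graph. Moreover, we bound the largest admissible $\theta$ from both sides by effective resistances. On every edge-transitive graph with $N$ nodes and $m$ edges, it equals $2/(1+\tau+(1-\tau)(N-1)/m)$, where $\tau$ is the transmitted fraction. The results also cover independent packet losses.

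## 1 Introduction

Decentralized learning trains a model over a network without collecting the data in one place. Operator splitting methods suit this task because they remain exact when the local losses differ. The ECL [2], which builds on the primal-dual method of multipliers (PDMM) [3], is one such method. To reduce its communication cost, Takezawa, Niwa and Yamada [1] proposed the C-ECL, which compresses the updates of the dual variables.

Both methods have a relaxation parameter $\theta$, and the experiments in [1] use $\theta=1$. However, the iteration is then only nonexpansive, and it need not converge for losses such as the absolute deviation. The usual remedy is to damp it by taking $\theta<1$. Compression, on the other hand, is treated as a source of error: in the analysis of [1], it narrows the range of $\theta$.

In this work, we ask the opposite question: *can compression make the C-ECL converge where the ECL does not?* We show that it can, and we determine the graphs on which it does. The reason is that a circulation added to the dual variables changes no model parameter. A fixed share of the compression error on an edge, determined by its effective resistance, falls into the space of circulations and never acts again. Thus compression drains energy from the iteration, as damping would. Bridges carry no circulation and require a separate argument. At a leaf, the mechanism can fail completely.

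**Notation:** $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\mathbb E_r$ is the expectation given the state at round $r$.

## 2 Related Work

### 2.1 Decentralized Learning

Let $G$ be a graph with $N$ nodes and $m$ edges. Node $i$ has neighbors $\mathcal N_i$, degree $n_i$, and loss $f_i:\mathbb R^d\to\mathbb R\cup\{\infty\}$. The goal is to minimize $\sum_i f_i(w)$. A *leaf* is a node of degree one, and a *bridge* is an edge that lies on no cycle. Each edge $\{i,j\}$ gives two *arcs*, $i|j$ and $j|i$.

### 2.2 Edge-Consensus Learning

Let $A_{i|j}=I$ for $i<j$ and $A_{i|j}=-I$ for $i>j$. For $\alpha,\theta>0$, one round of the C-ECL is

$$
\begin{aligned}
w_i&=\operatorname*{argmin}_w\Big\{f_i(w)+\frac\alpha2\sum_{j\in\mathcal N_i}\|A_{i|j}w-z_{i|j}/\alpha\|^2\Big\},\\
y_{i|j}&=z_{i|j}-2\alpha A_{i|j}w_i,\qquad z_{i|j}\leftarrow z_{i|j}+\theta\,\mathrm{comp}(y_{j|i}-z_{i|j}).
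\end{aligned}
$$

The ECL is the case $\mathrm{comp}(x)=x$. A linear rate is stated in [1] for smooth, strongly convex losses and mild compression. Its proof treats the dual function as strongly convex, which fails once a node has two neighbors (cf. [7, Remark 5]). We use none of that analysis.

### 2.3 Operator Splitting with Random Updates

For general convex losses, almost sure convergence under random updates is known for $\theta<1$ [4, 5, 6, 7]. For $\theta=1$, Jordan, Sherson and Heusdens [8] assumed strong convexity and differentiability. Heusdens and Zhang [9] weakened this to uniform monotonicity of the subdifferential. These results allow correlated updates, which we do not, but for $\theta=1$ they require strictly convex losses. The range $\theta>1$ is covered in [10] when the dual function is smooth and strongly convex.

The closest observation is due to Bastianello et al. [6, Remark 5 and Sec. VI]. They found numerically, on quadratic losses, that the stability region grows with the packet loss probability, and they left this unexplained. We prove such an enlargement in the worst case over all convex losses.

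Some ingredients have appeared elsewhere. The redundancy of the dual variables is used for privacy in [11]. Effective resistances arise from the projection that removes circulations in the dual coordinate descent of [12]. Random asynchronous updates can stabilize some linear recursions [13]. To our knowledge, these ideas have not been used to prove convergence at or beyond $\theta=1$.

## 3 Problem Setting

### 3.1 Compression Operator

**Assumption 1.** For some $\tau\in(0,1]$ and all $x\in\mathbb R^d$,
$$\mathbb E\,\mathrm{comp}(x)=\tau x,\qquad \mathbb E\|\mathrm{comp}(x)\|^2\le\tau\|x\|^2 .$$
The operator is drawn independently for each arc and each round.

**Example 1.** The operator $\mathrm{rand}_{k\%}$ of [1] keeps each coordinate independently with probability $\tau=k/100$. *Packet loss* keeps the whole vector with probability $\tau$. Both satisfy Assumption 1 with equality. Projections onto uniformly random subspaces and rescaled unbiased quantizers also satisfy it. For a nonlinear operator, the sender keeps a copy of $z_{i|j}$.

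### 3.2 Reformulation of Update Formulas

Put $u_{i|j}=A_{i|j}z_{i|j}/\alpha$, and let $w_i(u)$ be the model that node $i$ computes from $u$. It is a proximal map of the mean of $(u_{i|j})_j$, and
$$g_i(u):=\alpha\sum_{j\in\mathcal N_i}(u_{i|j}-w_i(u))\in\partial f_i(w_i(u)).$$
Define $(Tu)_{i|j}=2w_j(u)-u_{j|i}$ and the *residual* $e(u)=Tu-u$. The C-ECL becomes
$$u_a^{(r+1)}=u_a^{(r)}+\theta\,\mathrm{comp}(e_a^{(r)})\quad\text{for each arc }a,\tag{1}$$
where $e^{(r)}=e(u^{(r)})$. Here the operator has been conjugated by $\pm\alpha$, which preserves Assumption 1. We write $w_i^{(r)}=w_i(u^{(r)})$.

The residual measures the violation of the optimality conditions, because
$$e_{i|j}=2w_j-u_{i|j}-u_{j|i},\qquad e_{i|j}-e_{j|i}=2(w_j-w_i),\qquad \sum_a e_a=-\frac2\alpha\sum_i g_i.\tag{2}$$

## 4 Convergence Analysis

The proofs are given in Appendices A–D.

### 4.1 Assumptions

**Assumption 2.** Each $f_i$ is closed, proper and convex, and $0\in\sum_i\partial f_i(w^\star)$ for some $w^\star$.

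**Assumption 3.** The graph $G$ is simple and connected, with $N\ge2$.

Under these assumptions $T$ has a fixed point. Let $\Delta_0$ be the distance from the deterministic initial point $u^{(0)}$ to the set of fixed points.

Let $\rho_a\in(0,1]$ be the effective resistance between the ends of the arc $a$ when every edge is a unit resistor. It equals $1$ exactly on bridges. We put $\rho_{\max}=\max_a\rho_a$ and
$$\Theta(\rho)=\frac{2}{1+\tau+(1-\tau)\rho}.$$

### 4.2 Convergence Rates

**Theorem 1.** Suppose that Assumptions 1–3 hold and $0<\theta<\Theta(\rho_{\max})$. Then
$$\sum_{r\ge0}\mathbb E\|e^{(r)}\|^2\le\frac{\Delta_0^2}{\theta\tau\,(1-\theta/\Theta(\rho_{\max}))}.\tag{3}$$
Almost surely, $u^{(r)}$ converges and all $w_i^{(r)}$ converge to a common minimizer of $\sum_if_i$.

**Corollary 1.** If $G$ has no bridge and $\tau<1$, then Theorem 1 applies to $\theta=1$, and
$$\frac1R\sum_{r<R}\mathbb E\|e^{(r)}\|^2\le\frac{2\Delta_0^2}{\tau(1-\tau)(1-\rho_{\max})R}.$$

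If $G$ has a bridge, then $\Theta(\rho_{\max})=1$ and Theorem 1 does not reach $\theta=1$. The next theorem shows that bridges are nevertheless no obstacle.

**Theorem 2.** Suppose that Assumptions 1–3 hold with $\tau<1$, and that either

- (a) $G$ has no leaf, or
- (b) every $f_i$ has an $L$-Lipschitz gradient.

Then there are $\theta_0>1$ and $C<\infty$ such that, for all $\theta\in[1,\theta_0]$,
$$\sum_{r\ge0}\mathbb E\|e^{(r)}\|^2\le C\Delta_0^2,$$
and the iterates converge almost surely as in Theorem 1. The constants depend only on $G$ and $\tau$ in case (a), and also on $L/\alpha$ in case (b).

The following theorem shows that compression and the absence of leaves are both needed, and it limits the range of $\theta$.

**Theorem 3.** Let $G$ satisfy Assumption 3 and let $\alpha>0$. In (b) and (c), let the operator be $\mathrm{rand}_{k\%}$ or packet loss, with $\tau<1$.

- (a) There are Lipschitz convex losses with a unique minimizer to which the ECL with $\theta=1$ and $z^{(0)}=0$ does not converge.
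- (b) If $G$ has a leaf $\ell$, there are Lipschitz convex losses with a unique minimizer $w^\star$ such that the C-ECL with $\theta=1$ and $z^{(0)}=0$ satisfies $\|w_\ell^{(r)}-w^\star\|=\sqrt d$ for all $r$ and all realizations.
- (c) If $\theta>\Theta((N-1)/m)$, there are strongly convex quadratic losses and an initial point for which $\sum_i\mathbb E\|w_i^{(r)}-w^\star\|^2$ is unbounded.

### 4.3 Network Topology

Call $\theta$ *admissible* if $\sum_r\mathbb E\|e^{(r)}\|^2<\infty$ for all losses satisfying Assumption 2 and all initial points. Let $\theta_c$ be the largest number such that every $\theta\in(0,\theta_c)$ is admissible.

**Corollary 2.** For $\mathrm{rand}_{k\%}$ or packet loss with $\tau<1$, we have $\theta_c>1$ if and only if $G$ has no leaf. Moreover,
$$\Theta(\rho_{\max})\le\theta_c\le\Theta\big((N-1)/m\big).$$
The two bounds coincide when all edges have the same effective resistance, in particular when $G$ is edge-transitive.

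Without compression, $\theta_c=1$ on every graph. The table gives the exact values for three of the topologies used in [1].

| Topology | $\theta_c$ | $N=8$, $\tau=0.1$ |
|---|---|---|
| Chain | $1$ | $1$ |
| Ring | $2N/(2N-1+\tau)$ | $1.06$ |
| Fully connected | $2N/(N(1+\tau)+2(1-\tau))$ | $1.51$ |

When all resistances are equal, the bound (3) is attained (Remark 1). Its best value is $4\Delta_0^2/(\tau\theta_c)$, against $4\Delta_0^2$ for the ECL. A round sends a fraction $\tau$ of the coordinates, so the same guarantee costs $\theta_c$ times fewer transmitted coordinates.

## 5 Conclusion

We showed that random compression can replace damping in the ECL. It does so for all convex losses exactly on graphs without leaves, and for smooth convex losses on all connected graphs.

The analysis assumes exact local minimization and independent compression, including in the two directions of an edge. On leafless graphs with unequal resistances, the exact value of $\theta_c$ remains open. The divergence in Theorem 3(c) is in mean square, so the threshold for almost sure convergence may be larger.

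## References

[1] Y. Takezawa, K. Niwa, M. Yamada. Communication compression for decentralized learning with operator splitting methods. arXiv:2205.03779, 2022.

[2] K. Niwa, N. Harada, G. Zhang, W. B. Kleijn. Edge-consensus learning: Deep learning on P2P networks with nonhomogeneous data. KDD, 2020.

[3] T. Sherson, R. Heusdens, W. B. Kleijn. Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory. IEEE Trans. Signal Inf. Process. Netw., 2019.

[4] F. Iutzeler, P. Bianchi, P. Ciblat, W. Hachem. Asynchronous distributed optimization using a randomized alternating direction method of multipliers. CDC, 2013.

[5] P. L. Combettes, J.-C. Pesquet. Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. SIAM J. Optim., 2015.

[6] N. Bastianello, M. Todescato, R. Carli, L. Schenato. Distributed optimization over lossy networks via relaxed Peaceman-Rachford splitting: a robust ADMM approach. arXiv:1809.09887, 2018.

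[7] N. Bastianello, R. Carli, L. Schenato, M. Todescato. Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. IEEE Trans. Autom. Control, 2021. arXiv:1901.09252.

[8] S. Jordan, T. Sherson, R. Heusdens. Convergence of stochastic PDMM. ICASSP, 2023.

[9] R. Heusdens, G. Zhang. Distributed optimisation with linear equality and inequality constraints using PDMM. arXiv:2309.12897, 2023.

[10] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. IEEE Trans. Autom. Control, 2017.

[11] Q. Li, R. Heusdens, M. G. Christensen. Privacy-preserving distributed optimization via subspace perturbation: A general framework. IEEE Trans. Signal Process., 2020.

[12] H. Hendrikx, F. Bach, L. Massoulié. Accelerated decentralized optimization with local updates for smooth and strongly convex objectives. AISTATS, 2019.

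[13] O. Teke, P. P. Vaidyanathan. Random node-asynchronous updates on graphs. IEEE Trans. Signal Process., 2019.

[14] R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[15] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

## A Preliminary

We drop the round index when it is clear and write $u^+$ for $u^{(r+1)}$. Put $h=\theta\tau$ and $\xi_a=\mathrm{comp}(e_a)-\tau e_a$. Then (1) reads
$$u^+=u+he+\theta\xi .$$
Given the past, the $\xi_a$ are independent and centered, with $\mathbb E_r\|\xi_a\|^2\le\tau(1-\tau)\|e_a\|^2$.

**Fixed points.** By (2), at a fixed point of $T$ all $w_i$ equal one minimizer. Conversely, take $g_i^\star\in\partial f_i(w^\star)$ with sum zero. Since $G$ is connected, there is a flow $\lambda_{i|j}=-\lambda_{j|i}$ with $\alpha\sum_j\lambda_{i|j}=g_i^\star$. Then $u_{i|j}=w^\star+\lambda_{i|j}$ is a fixed point.

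**Nonexpansiveness.** Take two states $u,u'$ and a node $j$. Expanding the squares gives
$$\sum_{i\in\mathcal N_j}\|(Tu-Tu')_{i|j}\|^2=\sum_{i\in\mathcal N_j}\|(u-u')_{j|i}\|^2-\frac4\alpha\langle g_j-g_j',w_j-w_j'\rangle.\tag{4}$$
The inner product is nonnegative, so $T$ is nonexpansive. For a fixed point $\bar u$, put $D=\alpha^{-1}\sum_j\langle g_j-\bar g_j,w_j-\bar w_j\rangle\ge0$. Then
$$2\langle u-\bar u,e\rangle=-\|e\|^2-4D,\qquad \|e\|\le2\|u-\bar u\|.\tag{5}$$
In particular, every iterate has a finite second moment.

**Circulations.** Let
$$\mathcal C=\Big\{c:\ c_{i|j}=-c_{j|i},\ \sum_{j\in\mathcal N_i}c_{i|j}=0\text{ for all }i\Big\},$$
and let $Q$ be the orthogonal projection onto $\mathcal C^\perp$. The dimension of $\mathcal C$ is $d(m-N+1)$. By the first identity in (2), every residual is orthogonal to $\mathcal C$, so $Qe=e$.

We use two classical facts [14]. First, in the space of flows, the projection onto the orthogonal complement of the circulations has the effective resistances on its diagonal. Second, these resistances sum to $N-1$ over the edges (Foster's theorem).

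A vector $x$ supported on one arc $a$ splits into a symmetric part and a flow, each of squared norm $\|x\|^2/2$. The symmetric part is orthogonal to $\mathcal C$. Hence
$$\|Qx\|^2=\frac{1+\rho_a}{2}\|x\|^2.\tag{6}$$

## B Proof of Theorem 1

**Lemma 1.** For every fixed point $\bar u$ and every $\theta>0$,
$$\mathbb E_r\|u^+-\bar u\|^2=\|u-\bar u\|^2-4hD+h(\theta-1)\|e\|^2-\theta^2\big(\tau(1-\tau)\|e\|^2-\mathbb E_r\|\xi\|^2\big),\tag{7}$$
$$\mathbb E_r\|Q(u^+-\bar u)\|^2\le\|Q(u-\bar u)\|^2-h\sum_a\Big(1-\frac{\theta}{\Theta(\rho_a)}\Big)\|e_a\|^2.\tag{8}$$

*Proof.* By (5),
$$\mathbb E_r\|u^+-\bar u\|^2=\|u-\bar u\|^2-4hD-h(1-h)\|e\|^2+\theta^2\mathbb E_r\|\xi\|^2.$$
This is (7), because $\theta^2\tau(1-\tau)=h(\theta-h)$.

Since $Qe=e$, the same identity holds with $Q$ applied to $u^+-\bar u$, $u-\bar u$ and $\xi$. Independence and (6) give
$$\mathbb E_r\|Q\xi\|^2=\sum_a\frac{1+\rho_a}2\,\mathbb E_r\|\xi_a\|^2\le\tau(1-\tau)\sum_a\frac{1+\rho_a}2\|e_a\|^2.$$
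Finally, $\tau+(1-\tau)(1+\rho)/2=1/\Theta(\rho)$, which gives (8). ∎

**Lemma 2.** If $\sum_r\mathbb E\|e^{(r)}\|^2<\infty$, then $\mathbb E\|u^{(r)}\|^2$ is bounded and $u^{(r)}$ converges almost surely to a fixed point.

*Proof.* By (7), $\mathbb E_r\|u^+-\bar u\|^2\le\|u-\bar u\|^2+h\theta\|e\|^2$, which gives the bound. A nonnegative adapted sequence with $\mathbb E_rV_{r+1}\le V_r+b_r$, where $b_r\ge0$ is adapted and $\sum_r\mathbb Eb_r<\infty$, converges almost surely [15].

Thus, almost surely, $\|u^{(r)}-\bar u\|$ converges for all $\bar u$ in a countable dense set of fixed points, and hence for all fixed points. Also $e^{(r)}\to0$ almost surely. So the bounded sequence $u^{(r)}$ has a cluster point that is a fixed point, and it converges to that point. ∎

*Proof of Theorem 1 and Corollary 1.* Sum (8) with $\bar u$ the fixed point nearest to $u^{(0)}$, and apply Lemma 2. For the corollary, use $1-1/\Theta(\rho)=(1-\tau)(1-\rho)/2$. ∎

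## C Proof of Theorem 2

### C.1 Basic Estimates

Let $\bar u$ be the fixed point nearest to $u^{(0)}$, with model $\bar w$. Replace $u$ by $u-\bar u$ and $f_i$ by $\alpha^{-1}(f_i(\bar w+\cdot)-f_i(\bar w)-\langle\bar g_i,\cdot\rangle)$. The residuals are unchanged, so we may assume
$$\alpha=1,\qquad\bar u=0,\qquad f_i\ge f_i(0)=0.$$
The maps $w_i(\cdot)$ and $g_i(\cdot)$ are then Lipschitz and vanish at $0$.

Let $1\le\theta\le\theta_1:=\min\{2,(1+\tau)/(2\tau)\}$, so that $\tau\le h\le(1+\tau)/2$. Fix a horizon $R$. For a random sequence $x$, write
$$\delta x=x^+-x,\qquad [x]=\Big(\sum_{r<R}\mathbb E\|x^{(r)}\|^2\Big)^{1/2}.$$
Put $S=[e]$ and $\Delta^2=\Delta_0^2+(\theta-1)S^2$. The symbol $\lesssim$ hides constants that depend only on $G$ and $\tau$, and in Lemma 3 also on the original ratio $L/\alpha$. They never depend on $R$, $\theta$, or the parameter $\epsilon$ introduced below.

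Summing (7) gives
$$\max_{r\le R}\mathbb E\|u^{(r)}\|^2\le\Delta^2,\qquad\sum_{r<R}\mathbb ED^{(r)}\lesssim\Delta^2,\qquad S^2\lesssim\Delta^2+[\xi]^2.\tag{9}$$
Summing (8) and using $\Theta(\rho_a)\ge1$ gives $h\sum_a(1-1/\Theta(\rho_a))[e_a]^2\le\Delta^2$. Hence
$$[\xi_a]\le[e_a]\lesssim\Delta\quad\text{if }a\text{ is not on a bridge}.\tag{10}$$
We prove $S\lesssim\Delta$ in both cases of the theorem.

### C.2 Smooth Losses

**Lemma 3.** In case (b), $S\lesssim\Delta$.

*Proof.* Cocoercivity of the gradients gives $\sum_i\|g_i\|^2\lesssim\sum_i\langle g_i,w_i\rangle=D$. Put $\sigma=\sum_au_a$ and $\gamma=\sum_ig_i$. Then $\sigma=\gamma+\sum_in_iw_i$. Also $\|w_i-w_j\|\lesssim\|e\|$ for all nodes $i,j$, by (2). Therefore
$$\langle\sigma,\gamma\rangle=\|\gamma\|^2+2mD+\sum_{i,j}n_i\langle w_i-w_j,g_j\rangle\lesssim D+\sqrt D\,\|e\|.$$
By (2), $\sigma^+=\sigma-2h\gamma+\theta\sum_a\xi_a$, so
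$$\mathbb E_r\|\sigma^+\|^2\ge\|\sigma\|^2-4h\langle\sigma,\gamma\rangle+\theta^2\mathbb E_r\|\xi\|^2.$$
Summing and using (9) gives $[\xi]^2\lesssim\Delta^2+\Delta S$. By (9) again, $S^2\lesssim\Delta^2+\Delta S$. ∎

### C.3 Graphs without Leaves

We compare the iteration on the bridges with an auxiliary iteration that has no compression error. Lemma 4 bounds the true residual by the auxiliary one. Lemmas 5 and 6 show that the auxiliary residual is small.

Let $B$ be the set of arcs on bridges. Call a node *cyclic* if it lies on a cycle. All edges at a non-cyclic node are bridges, and the bridges form a forest. As there is no leaf, every bridge extends to a path of bridges whose two ends are cyclic.

A cyclic node $i$ has an edge $\{i,j\}$ that is not a bridge, and $2w_i=u_{i|j}+u_{j|i}+e_{j|i}$. By (10), and since $\mathbb E\|e^{(R)}\|^2\le4\Delta^2$,
$$[\delta w_i]\lesssim\Delta\quad\text{for every cyclic }i.\tag{11}$$

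Let $\omega=\omega^{(r)}$ collect the models of the cyclic nodes at round $r$. For a vector $y$ indexed by $B$, put $w_j^\omega(y)=\omega_j$ if $j$ is cyclic, and $w_j^\omega(y)=w_j(y)$ otherwise. Define
$$(T_\omega y)_{i|j}=2w_j^\omega(y)-y_{j|i}\qquad(i|j\in B).$$
By (4), $T_\omega$ is nonexpansive in $y$. It is Lipschitz in $\omega$, and $e_B=T_\omega u_B-u_B$.

Fix $0<\epsilon\le(1-\tau)/4$. Define the auxiliary sequence by $\hat u^{(0)}=u^{(0)}$, by $\hat u_a=u_a$ for $a\notin B$, and by
$$\hat u_B^+=\hat u_B+h\hat e_B+\epsilon x_B,$$
where
$$x=u-\hat u,\qquad\hat w_i=w_i^\omega(\hat u_B),\qquad\hat e_{i|j}=2\hat w_j-\hat u_{i|j}-\hat u_{j|i}.$$
Outside $B$ we have $x=0$ and $\hat e=e$. Put
$$\hat S=[\hat e],\qquad\kappa=\epsilon^{1/4}S+\Delta/\epsilon.$$

**Lemma 4.** We have
$$\hat S\lesssim S,\qquad[x]\lesssim S/\sqrt\epsilon,\qquad\max_{r\le R}\mathbb E\|x^{(r)}\|^2\lesssim\Delta^2/\epsilon^2,\qquad S^2\lesssim\hat S^2+\kappa^2.$$

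*Proof.* Extending $\xi_B$ by zero, we have
$$x^+=(1-\epsilon)x+h(e-\hat e)+\theta\xi_B.\tag{12}$$
Nonexpansiveness of $T_\omega$ gives $2\langle x,e-\hat e\rangle\le-\|e-\hat e\|^2$. Hence
$$\|(1-\epsilon)x+h(e-\hat e)\|^2\le(1-\epsilon)^2\|x\|^2-h(1-\epsilon-h)\|e-\hat e\|^2,$$
where $1-\epsilon-h\ge(1-\tau)/4$. Thus $\|x^+\|\le(1-\epsilon)\|x\|+\theta\|\xi\|$. Since $\mathbb E\|\xi^{(r)}\|^2\le4\Delta^2$, the third claim follows from Minkowski's inequality.

Taking second moments in (12) and summing gives
$$\mathbb E\|x^{(R)}\|^2+\epsilon[x]^2+h(1-\epsilon-h)[e-\hat e]^2\le h(\theta-h)[e_B]^2.$$
This proves the first two claims. Inserting $[e-\hat e]^2\ge[e_B]^2-2S\hat S$, we also get
$$\mathbb E\|x^{(R)}\|^2+\epsilon[x]^2\lesssim S\hat S+\epsilon S^2+\Delta^2.\tag{13}$$

Now take a path of bridges $i_0,\dots,i_t$ with cyclic ends, and put
$$J(x)=\sum_{s=1}^t(x_{i_{s-1}|i_s}-x_{i_s|i_{s-1}}).$$
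Both $J(e)$ and $J(\hat e)$ telescope to $2(w_{i_t}-w_{i_0})$. So (12) gives $J(x^+)=(1-\epsilon)J(x)+\theta J(\xi)$. By independence,
$$\theta^2\sum_{a\text{ on the path}}[\xi_a]^2\le\mathbb E\|J(x^{(R)})\|^2+2\epsilon[J(x)]^2.$$
Such paths cover $B$. With (9), (10) and (13), we obtain $S^2\lesssim S\hat S+\epsilon S^2+\Delta^2$. Young's inequality gives the last claim. ∎

**Lemma 5.** We have $[\delta\hat w_i]\lesssim\kappa$ for every node, and $[\hat e_{i|j}+\hat e_{j|i}]\lesssim\kappa$ for every bridge.

*Proof.* Put $p=\hat e_B$, $y=\hat u_B+hp$ and $p'=T_\omega y-y$, with $\omega$ taken at the current round. Nonexpansiveness gives $2h\langle p,p'-p\rangle\le-\|p'-p\|^2$, so
$$\|p'\|^2\le\|p\|^2-(1/h-1)\|p'-p\|^2.$$
The quantity $q=\|p^+-p'\|$ satisfies $q\lesssim\epsilon\|x\|+\|\delta\omega\|$. Hence $[q]\lesssim\sqrt\epsilon S+\Delta$ by Lemma 4 and (11).

Since $\|p'\|\le\|p\|$, we have $\|p^+\|^2\le\|p'\|^2+2q\|p\|+q^2$. Summing gives
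$$[p'-p]^2\lesssim\Delta^2+[q]\hat S+[q]^2\lesssim\kappa^2,$$
and therefore $[\delta p]\lesssim\kappa$.

We have $\hat e_{i|j}-\hat e_{j|i}=2(\hat w_j-\hat w_i)$, and every non-cyclic node is joined by bridges to a cyclic one. So the first claim follows from (11).

On a bridge, $\hat u_{i|j}+\hat u_{j|i}=2\hat w_j-\hat e_{i|j}$. Taking increments gives
$$h(\hat e_{i|j}+\hat e_{j|i})+\epsilon(x_{i|j}+x_{j|i})=2\delta\hat w_j-\delta\hat e_{i|j},$$
which proves the second claim. ∎

**Lemma 6.** We have $\hat S^2\lesssim\kappa(S+\kappa)$.

*Proof.* Put $\lambda_{i|j}=(\hat u_{i|j}-\hat u_{j|i})/2$ and consider the Lagrangian
$$\Lambda=\sum_if_i(\hat w_i)+\sum_{\text{edges }\{i,j\}}\langle\lambda_{i|j},\hat w_j-\hat w_i\rangle.$$
Let $\hat g_i=g_i(u)$ if $i$ is cyclic, and $\hat g_i=g_i(\hat u)$ otherwise. Then $\hat g_i\in\partial f_i(\hat w_i)$, so $0\le f_i(\hat w_i)\le\langle\hat g_i,\hat w_i\rangle$. Thus $|\Lambda|\lesssim\|u\|^2+\|x\|^2$. By (9) and Lemma 4, $\mathbb E|\Lambda^{(r)}|\lesssim\kappa^2$ for $r\le R$.

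Convexity gives $f_i(\hat w_i^+)-f_i(\hat w_i)\ge\langle\hat g_i,\delta\hat w_i\rangle$. Hence
$$\delta\Lambda\ge\sum_i\langle b_i,\delta\hat w_i\rangle+\sum_{\{i,j\}}\langle\delta\lambda_{i|j},\hat w_j^+-\hat w_i^+\rangle,\tag{14}$$
where
$$b_i=\hat g_i-\sum_j\lambda_{i|j}=-\frac12\sum_j\hat e_{j|i}+\begin{cases}\sum_jx_{i|j}&\text{if }i\text{ is cyclic},\\0&\text{otherwise}.\end{cases}$$
We take expectations in (14) and sum over $r<R$.

By Lemma 5 and (11), the first sum contributes, in absolute value,
$$\lesssim\hat S\kappa+[x]\Delta\lesssim S\kappa .$$
Here it matters that $x$ appears only at cyclic nodes.

In the second sum, $\delta\lambda_{i|j}=h(\hat w_j-\hat w_i)+\nu_{i|j}$. The error $\nu_{i|j}$ equals $\epsilon(x_{i|j}-x_{j|i})/2$ on a bridge and $\theta(\xi_{i|j}-\xi_{j|i})/2$ on any other edge. In both cases $[\nu_{i|j}]\lesssim\kappa$. Also $[\hat w_j-\hat w_i]\lesssim S$ and $[\delta\hat w_j-\delta\hat w_i]\lesssim\kappa$. So the second sum contributes $h\sum_{\{i,j\}}[\hat w_j-\hat w_i]^2$, up to an error $\lesssim\kappa(S+\kappa)$.

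The left side of (14) telescopes. We conclude that on every edge
$$[\hat e_{i|j}-\hat e_{j|i}]^2=4[\hat w_j-\hat w_i]^2\lesssim\kappa(S+\kappa).$$
Combining this with Lemma 5 on the bridges and with (10) elsewhere proves the claim. ∎

*Proof of Theorem 2.* In case (a), Lemmas 4 and 6 give $S^2\lesssim\kappa(S+\kappa)$. Hence
$$S\le C_1(\epsilon^{1/4}S+\Delta/\epsilon),$$
with $C_1$ independent of $\epsilon$. Fixing $\epsilon$ so small that $C_1\epsilon^{1/4}\le1/2$ gives $S\lesssim\Delta$. In case (b), this is Lemma 3.

So in both cases $S^2\le C_2\Delta_0^2+C_2(\theta-1)S^2$, with $C_2$ independent of $R$ and $\theta$. For $\theta\le\theta_0:=\min\{\theta_1,1+1/(2C_2)\}$, we get $S^2\le2C_2\Delta_0^2$. Let $R\to\infty$ and apply Lemma 2. ∎

## D Proof of Theorem 3

For $d=1$ and $c\in[0,1]^N$, let $T_c$ be the linear map $T$ obtained from $w_i=(c_i/n_i)\sum_ju_{i|j}$. The value $c_i=0$ corresponds to the indicator of $\{0\}$, and $c_i=1$ to $f_i=0$. Values in $(0,1)$ correspond to $f_i=\mu_iw^2/2$ with $c_i=\alpha n_i/(\mu_i+\alpha n_i)$.

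Write $T_\circ$ for the case $c=(0,1,\dots,1)$. By (4), $T_\circ$ is orthogonal. At a fixed point of $T_\circ$, all $w_i$ vanish, so $u$ is a flow conserved at every node other than $1$, and hence also at node $1$. Thus the fixed space of $T_\circ$ is exactly $\mathcal C$.

*Proof of (a).* Let $f_1=2m\alpha\|w-\mathbf 1\|_1$, and let the other losses be zero. The unique minimizer is $\mathbf 1$, and the coordinates decouple.

In one coordinate, $w_1=1$ whenever $\|u-\mathbf 1\|\le\sqrt{2m}$, because then $|\sum_j(u_{1|j}-1)|\le2m$. By induction, $u^{(r)}-\mathbf 1=-T_\circ^r\mathbf 1$ for all $r$. The powers of an orthogonal matrix return arbitrarily close to the identity infinitely often. So $0$ is a cluster point of $w_2^{(r)}$. ∎

*Proof of (b).* Let $f_\ell=0$ and $f_i=N\alpha\|w-\mathbf 1\|_1$ for $i\ne\ell$, so that $w^\star=\mathbf 1$. Let $j$ be the neighbor of $\ell$.

Suppose that all entries of $u$ lie in $\{0,2\}$, as they do initially. Then $w_i=\mathbf 1$ for $i\ne\ell$, and $w_\ell=u_{\ell|j}$. Hence all entries of $Tu$ lie in $\{0,2\}$. With $\theta=1$, each entry of $u$ is either kept or replaced by the entry of $Tu$, so the property persists. Every entry of $w_\ell^{(r)}-\mathbf 1$ is therefore $\pm1$. ∎

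*Proof of (c).* For these losses each coordinate evolves on its own, so we may take $d=1$. Put $M=I+h(T_c-I)$ and $v=\theta^2\tau(1-\tau)$. Then $e^+=Me+\theta(T_c-I)\xi$, so $Y=\mathbb E\,ee^\top$ evolves by
$$\mathcal L_c(Y)=MYM^\top+v\,(T_c-I)\operatorname{Diag}(Y)(T_c-I)^\top .$$
Here $\operatorname{Diag}$ keeps the diagonal. The map $\mathcal L_c$ acts on symmetric matrices with range in $\mathcal C^\perp$, and it preserves positive semidefiniteness.

We first take $T_c=T_\circ$ and suppose that the spectral radius of $\mathcal L_c$ is at most $1$. For $\beta>1$, put $X=\sum_{r\ge0}\beta^{-r}\mathcal L_c^r(Q)$ and $x_a=X_{aa}$. Then $X=Q+\beta^{-1}\mathcal L_c(X)$, and $x_a\ge Q_{aa}>0$. Iterating this equation and taking diagonals gives
$$x_a\ge\sum_b\Gamma_{ab}x_b,\qquad\Gamma_{ab}=v\sum_{n\ge0}\beta^{-n-1}(H_n)_{ab}^2,\qquad H_n=M^n(T_\circ-I).$$
Each $H_n$ is normal, so $\sum_b\Gamma_{ab}=\sum_b\Gamma_{ba}$ for every $a$. Using $t\ge1+\log t$, we obtain
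$$2m\ge\sum_{a,b}\Gamma_{ab}\frac{x_b}{x_a}\ge\sum_{a,b}\Gamma_{ab}(1+\log x_b-\log x_a)=\sum_{a,b}\Gamma_{ab}.$$
Letting $\beta\downarrow1$ yields $v\sum_n\|H_n\|_F^2\le2m$.

The matrix $T_\circ$ has $m+N-1$ eigenvalues $\zeta\ne1$, and each satisfies
$$|1+h(\zeta-1)|^2=1-h(1-h)|\zeta-1|^2.$$
So the series diverges if $h\ge1$. If $h<1$, it equals $(m+N-1)/(h(1-h))$. Thus
$$\theta(1-\tau)\,\frac{m+N-1}{2m}\le1-\theta\tau,$$
that is, $\theta\le\Theta((N-1)/m)$. This contradicts the hypothesis, so the spectral radius exceeds $1$.

By continuity, there is a nearby $c\in(0,1)^N$ for which the spectral radius still exceeds $1$ and $T_c-I$ is invertible on $\mathcal C^\perp$. The matrices $ee^\top$ with $e\in\mathcal C^\perp$ span the domain of $\mathcal L_c$, so one of them has an unbounded orbit. This $e$ is the residual of some initial point, for which $\mathbb E\|e^{(r)}\|^2$ is unbounded.

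Finally, $w^\star=0$, and the conditional variance of $w_i^+$ is $v(c_i/n_i)^2\sum_je_{i|j}^2$. So $\sum_i\mathbb E|w_i^{(r)}|^2$ is unbounded. ∎

*Proof of Corollary 2.* Theorem 1 gives the lower bound, and Theorem 3(c) with Lemma 2 gives the upper bound. If $G$ has no leaf, then $\theta_c>1$ by Theorems 1 and 2(a). If it has a leaf, then $\theta=1$ is not admissible, by Theorem 3(b) and Lemma 2. Equal resistances all equal $(N-1)/m$ by Foster's theorem. ∎

**Remark 1.** Suppose that all resistances are equal and that Assumption 1 holds with equality. For $T_\circ$ we have $D=0$, so (8) is an equality. Moreover, $\|Qu^{(0)}\|=\Delta_0$, and $\|Qu\|$ is at most a constant times $\|e\|$, so $\mathbb E\|Qu^{(r)}\|^2\to0$. Hence (3) is an equality for this instance.
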